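\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\theoremstyle{remark}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\T}{^{\mathsf T}}
\newcommand{\one}{\mathbf 1}
\newcommand{\en}{\varepsilon_{\rm net}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\sym}{sym}
\DeclareMathOperator{\skw}{skew}

\begin{document}
\title{Exact Limits of a Passivity-Based Decentralized Condition for Almost Global Stability of dVOC Converters}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
He and D\"orfler's decentralized stability condition for dispatchable virtual oscillator control (dVOC) on static networks credits each converter for its squared steady-state voltage with a coefficient $1/2$. We find how far this coefficient can be raised, uniformly in plant size, while retaining \emph{almost global} stability. If the network has a uniform impedance angle equal to the controller's rotation angle, and the rotated active power setpoints and frequency offset vanish, the optimal coefficient is $(11+\sqrt{13})/18\approx0.811$, mutual coupling being allowed. An arbitrarily small departure from this case lowers the optimum to $3/4$. Beyond $3/4$, we construct a second stable equilibrium for identical idle converters on a mutually coupled network with arbitrarily small angle mismatch. We do the same for an arbitrarily lightly loaded radial inductive plant with widely spread gains.
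\end{abstract}

\begin{IEEEkeywords}
Almost global stability, dispatchable virtual oscillator control, generalized short-circuit ratio, multistability, passivity.
\end{IEEEkeywords}

\section{Introduction}

\IEEEPARstart{P}{ower} plants built from many grid-forming converters must return to their operating point after a fault, and it is desirable to certify this one unit at a time. For dispatchable virtual oscillator control (dVOC) \cite{colombino}, He and D\"orfler \cite{he} provide such a certificate, extending a single-converter result \cite{hequant}. It asks that each unit's shortage of passivity be smaller than the generalized short-circuit ratio (gSCR) \cite{dong}. The certificate is only sufficient. A plant that fails it may need a stronger grid, or may merely need a better proof.

Decentralized certificates have since been refined in many directions, mostly for linearized models \cite{survey,sdp}. Peng and Liu \cite{peng} formalize their ultimate limit as the worst case among all systems that report the same data. To our knowledge, this limit has not been determined for the large-signal condition of \cite{he}. Exhibiting an additional equilibrium does not settle it, because a saddle is harmless in practice. The relevant notion is \emph{almost global} stability, as established for islanded dVOC in \cite{colombino}, and refuting it takes a competing attractor. Competing attractors are well known in fixed-voltage phase models \cite{manik,delabays}, but those models do not capture the trade-off between voltage gain and grid strength.

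We treat the coefficient $1/2$ in the condition of \cite{he} as a parameter and find its optimal value in two regimes. For unloaded plants on networks matched to the controller's rotation angle, it is $(11+\sqrt{13})/18$ (Theorem~\ref{thm:matched}). This exceeds the value $3/4$ delivered by a tighter passivity estimate. The advantage is lost entirely under any positive tolerance on angle mismatch (Theorem~\ref{thm:mismatch}) or on loading (Theorem~\ref{thm:radial}). The examples for the first two theorems have identical converters and mutually coupled networks. The third uses an ordinary radial network and heterogeneous gains. Plant size is unrestricted throughout.

\section{System Model and Stability Conditions}

\textit{1) Converters and Network:} We use the model of \cite{he}. In the grid reference frame, the voltages $v\in\mathbb C^N$ obey
\begin{equation}\label{eq:model}
\dot v_k=\eta_k\bigl[(\sigma_k+j\rho_k+\alpha_k-a_k|v_k|^2)v_k-(Av-b)_k\bigr].
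\end{equation}
Here $\eta_k,\alpha_k>0$ are gains, $a_k=\alpha_k/v_k^{\star2}$, and
\[
\sigma_k+j\rho_k=e^{j\varphi}(p_k^\star-jq_k^\star)/v_k^{\star2}+j\omega_\Delta/\eta_k ,
\]
with setpoints $p_k^\star,q_k^\star,v_k^\star$, rotation angle $\varphi$, and frequency offset $\omega_\Delta$. The vector $Av-b$ is the output current rotated by $\varphi$. The matrix $A=e^{j\varphi}Y=A\T$ is the rotated Kron-reduced admittance, and $b$ is proportional to the grid voltage $v_{\rm g}$. The gSCR is $\en=\lambda_{\min}(\Re A)>0$. The symbols $\Re$ and $\Im$ act entrywise, and norms are Euclidean.

We call the network \emph{matched} if $A$ and $b$ are real, as when all impedances have angle $\varphi$. We call the plant \emph{unloaded} if all $\rho_k=0$. The rotated reactive setpoints $\sigma_k$ remain arbitrary.

\textit{2) A Family of Conditions:} For an equilibrium $v_{\rm s}$, let $\mathrm C(c)$ denote the condition
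\begin{equation}\label{eq:cond}
\en-\sigma_k-\alpha_k+c\,a_k|v_{{\rm s},k}|^2>0\quad\forall k .
\end{equation}
It weakens as $c$ grows. The condition of \cite[Thm.~1]{he} is $\mathrm C(1/2)$. An equilibrium is \emph{almost globally stable} if it is locally exponentially stable and attracts all initial states outside a Lebesgue null set. A second exponentially stable equilibrium excludes this.

\textit{3) Idle Converters:} A converter is \emph{idle} if $\sigma_k=\rho_k=0$ and $v_k^\star=1$. Identical idle converters on a shunt-free network with $v_{\rm g}=1$ have $b=A\one$. After scaling to $\eta_k=\alpha_k=1$,
\begin{equation}\label{eq:idle}
\dot v_k=(1-|v_k|^2)v_k-[A(v-\one)]_k .
\end{equation}
At $v_{\rm s}=\one$, condition $\mathrm C(c)$ reads $\en>1-c$.

\section{Stability Results and Their Limits}

\subsection{The Passivity Baseline}

The argument of \cite{he} with a completed square gives the following elementary baseline, for which we claim no novelty.

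\begin{proposition}\label{prop:base}
An equilibrium of \eqref{eq:model} is globally exponentially stable under $\mathrm C(3/4)$, and locally so under $\mathrm C(1)$.
\end{proposition}

\begin{proof}
With $s=v_{{\rm s},k}$, $e=v_k-s$, and $\chi=\Re\{\bar se\}$,
\[
\Re\{\bar e(|v_k|^2v_k-|s|^2s)\}=|s|^2|e|^2+2\chi^2+3\chi|e|^2+|e|^4 .
\]
This is at least $|s|^2|e|^2-\chi^2/4\ge\frac34|s|^2|e|^2$. Hence $V=\sum_k|v_k-v_{{\rm s},k}|^2/(2\eta_k)$ satisfies $\dot V\le-\kappa\|v-v_{\rm s}\|^2$, where $\kappa$ is the smallest left-hand side of \eqref{eq:cond} with $c=3/4$. Up to cubic terms, the same holds with $c=1$.
\end{proof}

\subsection{Unloaded Plants on Matched Networks}

We first recall a standard fact about gradient flows.

\begin{lemma}\label{lem:grad}
Let $E$ be a coercive polynomial and $H$ a positive diagonal matrix. Suppose that $\nabla^2E$ is positive definite at a critical point $s$ and has a negative eigenvalue at every other critical point. Then $s$ is almost globally stable for $\dot x=-H\nabla E$.
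\end{lemma}

\begin{proof}
Rescale to $H=I$. Trajectories are bounded, and a bounded trajectory of an analytic gradient flow converges to a single critical point \cite{loj}. By the center-stable manifold theorem \cite[Thm.~III.7]{shub}, each critical point other than $s$ has a neighborhood in which the forward-trapped points form a null set. Countably many such neighborhoods suffice, and preimages of null sets under the time-one map are null; cf.\ \cite{panageas}.
\end{proof}

Let $t=(\sqrt{13}-1)/6$, so that $3t^2+t=1$, and define
\[
c_\star=1-t^2=(11+\sqrt{13})/18=0.8114\ldots
\]

\begin{theorem}\label{thm:matched}
(a) In an unloaded plant on a matched network, an equilibrium satisfying $\mathrm C(c_\star)$ is almost globally stable.

(b) For every $c>c_\star$, there is a real symmetric $A\succ0$ for which \eqref{eq:idle} satisfies $\mathrm C(c)$ at $\one$ and has a second exponentially stable equilibrium.
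\end{theorem}

\begin{proof}[Proof of (a)]
Write $s=v_{\rm s}$ and
\begin{equation}\label{eq:K}
K=A+\diag(a_k|s_k|^2-\sigma_k-\alpha_k).
\end{equation}
Condition $\mathrm C(c_\star)$ gives $K_0:=K-t^2\diag(a_k|s_k|^2)\succ0$. Since $Ks=b$, the vector $s$ is real. In the coordinates $v=x+jy$, the system is $\dot v=-\diag(\eta_k)\nabla E$ with
\begin{equation}\label{eq:E}
E=\tfrac12(v-s)^{\mathsf H}K(v-s)+\tfrac14\textstyle\sum_k a_k(|v_k|^2-s_k^2)^2 .
\end{equation}
Set $u=s-x$, $w_k=s_k^2-|v_k|^2$, and $W=\diag(a_kw_k)$. A point is critical if and only if
\begin{equation}\label{eq:crit}
Ku=-Wx,\qquad Ky=Wy .
\end{equation}
The Hessian form in the direction $\xi+j\zeta$ is
\begin{align*}
Q(\xi,\zeta)={}&\xi\T(K-W)\xi+\zeta\T(K-W)\zeta\\
&+2\textstyle\sum_k a_k(x_k\xi_k+y_k\zeta_k)^2 .
\end{align*}
It is positive definite at $s$, where $W=0$.

At any other critical point, \eqref{eq:crit} gives $(K-W)u=-Ws$ and $(K-W)y=0$. Dropping the index $k$ under the sums,
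\begin{align*}
Q(y/2,u)&=\textstyle\sum a\,[\,2y^2(s-x/2)^2-wsu\,],\\
u\T K_0u&=-\textstyle\sum a\,[\,wxu+t^2s^2u^2\,],\\
y\T K_0y&=\textstyle\sum a\,(w-t^2s^2)y^2 .
\end{align*}
Take the positive numbers $\lambda_1=5+6t$, $\lambda_2=5-3t$, and $\lambda_3=\frac32-3t$. For real scalars $s,x,y$, with $u=s-x$ and $w=s^2-x^2-y^2$, we have the identity
\begin{align}
&2y^2(s-x/2)^2-wsu\notag\\
&\quad-\lambda_1(wxu+t^2s^2u^2)+\lambda_2(w-t^2s^2)y^2\notag\\
&=-\lambda_2\bigl[y^2-(1+t)u\,(x+(1-t)s)\bigr]^2-\lambda_3x^2y^2 .\label{eq:sos}
\end{align}
To verify it, set $s=1$ by homogeneity and use
\begin{gather*}
\lambda_1(1-2t)=1,\qquad \lambda_2(1+t)=4+3t,\\
\lambda_2(1+t)^2=\lambda_1,\qquad \lambda_2(1-t^2)=3 .
\end{gather*}
Both sides then equal
\[
-\lambda_2y^4+\bigl[6+(2+6t)x-(\tfrac{19}2+3t)x^2\bigr]y^2-\lambda_1u^2(x+1-t)^2 .
\]
Multiplying \eqref{eq:sos} by $a_k$ and summing yields
\[
Q(y/2,u)\le-\lambda_1u\T K_0u-\lambda_2y\T K_0y<0 .
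\]
Lemma~\ref{lem:grad} completes the proof.
\end{proof}

\begin{proof}[Proof of (b)]
In \eqref{eq:idle} we have $s=\one$ and $K=A$. We prescribe the equilibrium $v=x+jy$ and then build $A$. Place $n_0$ converters at $-r$. Place $n_1$ converters at each of the four points $\pm d\pm jy_0$, where $d,y_0>0$ and $d^2+y_0^2=1-g$ with $g>0$. Put
\[
m_0=n_0(1+r)^2,\quad \theta=4n_1/m_0,\quad \tau=1-r+\theta g ,
\]
and suppose that
\begin{equation}\label{eq:three}
(1+\theta)g<r(1-r),\quad \tau<2\theta y_0^2,\quad \tau<2r^2 .
\end{equation}
The vector $\ell=-Wx-gu$ equals $(1+r)(r-r^2-g)$ on the first group and $-g$ elsewhere. Thus $\ell\perp y$, $u\perp y$, and
\[
u\T\ell=m_0[r(1-r)-(1+\theta)g]>0 .
\]
With $\Pi$ the orthogonal projector onto $\{u,y\}^\perp$ and $\Lambda>0$, set
\begin{equation}\label{eq:A}
A=gI+\ell\ell\T/(u\T\ell)+\Lambda\Pi .
\end{equation}
Then \eqref{eq:crit} holds and $\en=g$.

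The form $Q$ is positive definite for large $\Lambda$ if it is so on the directions $\xi=\xi_1u+\xi_2y$, $\zeta=\zeta_1u+\zeta_2y$. We have $(A-W)y=0$ and $u\T(A-W)u=-m_0\tau$. The functions $1,x,y,xy$ are orthogonal on the four points, so on these directions
\begin{align*}
Q/m_0={}&(2r^2+2\theta d^2-\tau)\xi_1^2+(2\theta y_0^2-\tau)\zeta_1^2\\
&+2\theta(y_0^2\zeta_2-d^2\xi_1)^2+2\theta d^2y_0^2(\xi_2-\zeta_1)^2 .
\end{align*}
By \eqref{eq:three} this is positive definite, so $v$ is exponentially stable.

It remains to satisfy \eqref{eq:three}. At $r=1-t$, $\theta=t/(1+t)$, $g=t^2$, and $d=0$, the first two relations are equalities because $3t^2+t=1$. The third holds because $\tau<0.5<2r^2$. All three become strict on lowering $g$ to any value in $(\max\{0,1-c\},t^2)$. They persist for small $d>0$ and for a nearby $\theta$ realized by integers $n_0,n_1$.
\end{proof}

\begin{remark}
Testing the Hessian along directions built from the critical point is a standard device in landscape analysis \cite{ling}. Here the extremal configuration sits at the zeros $-(1-t)s$ and $\pm j\sqrt{1-t^2}\,s$ of \eqref{eq:sos}. For $\varphi=\pi/2$, the network \eqref{eq:A} is a passive bank of coupled reactors with reactance matrix $A^{-1}$.
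\end{remark}

\subsection{Arbitrarily Small Angle Mismatch}

One might expect the limit $c_\star$ to vary continuously with the mismatch $\Im A$. It does not.

\begin{theorem}\label{thm:mismatch}
For every $c>3/4$ and $\gamma>0$, there is a complex symmetric $A$ with $\|\Im A\|\le\gamma\,\en$ for which \eqref{eq:idle} satisfies $\mathrm C(c)$ at $\one$ and has a second exponentially stable equilibrium.
\end{theorem}

Write $\sym M$ and $\skw M$ for $(M\pm M\T)/2$. Call a real matrix $M$ on $\mathbb R^{d_1}\oplus\mathbb R^{d_2}$ \emph{reciprocal} if $\Sigma M$ is symmetric, where $\Sigma=\diag(I,-I)$. With $U=\diag(I,jI)$, the matrix $UMU^{-1}$ is then complex symmetric. Its real part is $\sym M$, and its imaginary part has norm $\|\skw M\|$.

\begin{lemma}\label{lem:matrix}
Let $\mu\in\mathbb R$ and $\nu,\beta>0$. There are a reciprocal $M$ and orthonormal vectors $e,f$ in the first block such that
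\[
Me=\mu e+\nu f,\quad \sym M\succeq(\mu-\nu^2-\beta)I,
\]
$\|\skw M\|\le\beta$, and all eigenvalues of $M$ are real and at least $\mu+1-\beta$.
\end{lemma}

\begin{proof}
We start from a banded variant of Kahan's triangular example \cite{kahan1,kahan2}. Let $S$ be the $d\times d$ nilpotent shift, and set
\[
F=\frac1{H_m}\sum_{k=1}^m\frac{S^k}k,\qquad H_m=\sum_{k=1}^m\frac1k .
\]
Then $F$ is nilpotent and $\|F\|\le1$. A Toeplitz matrix is bounded in norm by its symbol, and the sums $\sum_{k\le m}\sin(k\theta)/k$ are bounded uniformly in $m$ and $\theta$. We can therefore fix $m$ so that $(1+\nu^2)\|\skw F\|\le\beta/2$ for all $d$. The matrix
\[
T=\begin{bmatrix}\sym F&\skw F\\ \skw F&\sym F\end{bmatrix}
\]
is reciprocal and orthogonally similar to $F\oplus F\T$. The vectors $F\one$ and $F\T\one$ differ from $\one$ in at most $m$ entries, each by at most one. Hence $e_*=(\one/\sqrt d,0)$ satisfies $\|Te_*-e_*\|\to0$ as $d\to\infty$.

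Add one coordinate $e_0$ to the first block and define
\[
M_0=(\mu+1)I-(1+\nu^2)(0\oplus T),\quad e=\frac{\nu e_0+e_*}{\sqrt{1+\nu^2}} .
\]
The only eigenvalue of $M_0$ is $\mu+1$. Also $\sym M_0\succeq(\mu-\nu^2)I$, $\|\skw M_0\|\le\beta/2$, and
\[
M_0e=\mu e+\nu(e_0-\nu e_*)/\sqrt{1+\nu^2}+o(1).
\]
So we can write $M_0e=\mu'e+\nu_1f+\nu_2f'$, with unit vectors $f\perp e$ in the first block and $f'$ in the second, where $(\mu',\nu_1,\nu_2)\to(\mu,\nu,0)$.

We remove the error by a similarity. Let $\nu'=(\nu_1^2-\nu_2^2)^{1/2}$. Let $R$ act as
\[
\frac1{\nu'}\begin{bmatrix}\nu_1&-\nu_2\\-\nu_2&\nu_1\end{bmatrix}
\]
in the basis $(f,f')$, and as the identity on the orthogonal complement. Since $R\T\Sigma R=\Sigma$, the matrix $RM_0R^{-1}$ is reciprocal. It maps $e$ to $\mu'e+\nu'f$. Therefore
\[
M=\mu I+(\nu/\nu')(RM_0R^{-1}-\mu'I)
\]
satisfies $Me=\mu e+\nu f$. As $d\to\infty$, we have $\|M-M_0\|\to0$, and the only eigenvalue of $M$, namely $\mu+(\nu/\nu')(\mu+1-\mu')$, tends to $\mu+1$. Take $d$ large.
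\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:mismatch}]
We may assume $c\le4/5$. Let $x\in\mathbb R^{Ln}$ have $L$ entries equal to $1/2$ and the others equal to $-1/2$, where $n\ge2$. With $u=\one-x$, decompose
\[
-\tfrac34x=\mu u+\nu\|u\|\hat f,\qquad \hat f\perp u,\quad\|\hat f\|=1,\quad\nu>0 .
\]
The numbers $\mu,\nu$ depend only on $n$, and they tend to $1/4$ and $0$ as $n\to\infty$. Fix a large $n$ and $0<\beta\le\gamma/10$ with $1>\mu-\nu^2>1-c+2\beta$. Take $M$ from Lemma~\ref{lem:matrix}. Its eigenvalues exceed one.

For large $L$, enlarge the first block to size $Ln$ by appending an identity matrix. Then apply an orthogonal change of basis in that block that maps $e,f$ to $u/\|u\|,\hat f$. This gives a reciprocal $M_L$, orthogonally similar to $M\oplus I$, with $M_L(u,0)=-\frac34(x,0)$. Define
\[
A_0=UM_LU^{-1},\qquad z=(x,\tfrac j2\one_{d_2}).
\]

All entries of $z$ have modulus $1/2$. So $z$ is an equilibrium of \eqref{eq:idle} if $A(\one-z)=-\frac34z$. The residual $r=-\frac34z-A_0(\one-z)$ is caused only by the last $d_2$ entries of $z$ and $\one-z$, so its norm is bounded independently of $L$. With $g=(\one-\bar z)/\|\one-z\|^2$, put
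\[
\Delta=rg\T+gr\T-\bigl(r\T(\one-z)\bigr)gg\T .
\]
This matrix is symmetric, $\Delta(\one-z)=r$, and $\|\Delta\|\le3\|r\|/\|\one-z\|\to0$ as $L\to\infty$. Thus $z$ is an equilibrium for $A=A_0+\Delta$. Once $\|\Delta\|\le\beta$, we have $\en>1-c\ge1/5$ and $\|\Im A\|\le2\beta\le\gamma\,\en$.

The linearization at $z$ is
\[
\dot{\tilde v}=\tfrac12\tilde v-\diag(z_k^2)\bar{\tilde v}-A\tilde v,\qquad\diag(z_k^2)=U^2/4 .
\]
In the isometric coordinates $\tilde v=U(\xi+j\zeta)$, it becomes
\[
\dot\xi=(\tfrac14I-M_L)\xi,\qquad\dot\zeta=(\tfrac34I-M_L)\zeta ,
\]
plus a perturbation of norm $\|\Delta\|$. The unperturbed matrix is Hurwitz. Because $M_L$ is orthogonally similar to $M\oplus I$, the solution of its Lyapunov equation has norm independent of $L$. Hence $z$ is exponentially stable for large $L$.
\end{proof}

\begin{remark}
The impedance matrix $e^{j\varphi}A^{-1}$ has its numerical range within the angle $\arctan\gamma$ of $\varphi$. For $\varphi\in(0,\pi/2)$ and small $\gamma$, it thus describes a passive, reciprocal RL multiport with an almost uniform $R/X$ ratio. The construction has $N$ at least exponential in $1/\gamma$.
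\end{remark}

\subsection{Arbitrarily Light Load on Radial Networks}

In this subsection, a \emph{radial} network is a shunt-free tree of uncoupled inductive lines rooted at the grid, with $\varphi=\pi/2$ and $v_{\rm g}>0$. It is matched, and $A$ is the Kron-reduced grounded Laplacian of the line susceptances. Without load, such a plant needs no condition at all, as in phase models on trees \cite{manik}.

\begin{proposition}\label{prop:tree}
Every unloaded radial plant has an almost globally stable equilibrium.
\end{proposition}

\begin{proof}
With line susceptances $b_{kl}$, consider the function of all bus voltages
\[
\tilde E=\sum_{\rm lines}\tfrac{b_{kl}}2|v_k-v_l|^2+\sum_{\rm conv.}\bigl[\tfrac{a_k}4|v_k|^4-\tfrac{\sigma_k+\alpha_k}2|v_k|^2\bigr].
\]
Minimizing over the passive buses gives the coercive potential $E$ of \eqref{eq:model}. This reduction preserves critical points and the existence of a negative Hessian direction.

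Suppose that at a critical point some voltage is not real and positive. Choose such a bus $k$ whose parent $l$ has $v_l>0$. Rotating the subtree rooted at $k$ by $\phi$ changes $\tilde E$ by $-b_{kl}v_l\Re\{(e^{j\phi}-1)v_k\}$. Stationarity forces $v_k$ to be real, so $v_k\le0$. In the variables $(\phi,\Im v_k)$, the Hessian has a diagonal entry $b_{kl}v_lv_k\le0$ and the off-diagonal entry $b_{kl}v_l\ne0$. It therefore has a negative eigenvalue.

In particular, a global minimizer is positive. For any positive equilibrium $s$, the matrix $K$ in \eqref{eq:K} has nonpositive off-diagonal entries. Moreover, $Ks=b\ge0$, and $b$ is nonzero on each irreducible block. Hence $K\succ0$. By \eqref{eq:E}, $s$ is the unique global minimizer and is nondegenerate. So there is exactly one positive equilibrium, and Lemma~\ref{lem:grad} applies.
\end{proof}

\begin{theorem}\label{thm:radial}
For every $c>3/4$ and $\gamma>0$, there is a radial plant with $v_{\rm g}=1$, $\omega_\Delta=0$, suitable heterogeneous gains $\eta_k,\alpha_k>0$, and an equilibrium $v_{\rm s}$ such that:
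\begin{enumerate}
\item all setpoints are met at $v_{\rm s}$, with $|v_k^\star-1|\le\gamma$ and $|p_k^\star+jq_k^\star|\le\gamma\,\en$, and the voltage angle across each line is at most $\gamma$;
\item $\mathrm C(c)$ holds at $v_{\rm s}$;
\item there is a second exponentially stable equilibrium.
\end{enumerate}
\end{theorem}

\begin{proof}
Assume $c\le4/5$. Let $h(r)=r(1-r)$ and fix $r\in(\frac12,1)$ with $h(r)>1-c$. We choose, in this order, a large integer $m$, a real number $\xi$, large integers $L$ and $n$, and the gains. All currents below are rotated.

\emph{Step 1: The plant.} A feeder has buses $0,\dots,m$, where bus $0$ is the grid. Let $n_l=4^{m-l}Ln$. Line $(l-1,l)$ has susceptance $4n_l$, and bus $l\ge1$ hosts $n_l$ \emph{feeder converters}.

Two collector buses $a=1,2$ are attached to buses $1$ and $m$, respectively, through reactances $(1/h_a-1)/n$. Here $h_a=h(r_a)$, $r_1=r$, and $r_2=r+\xi/L$. Each collector hosts $n$ idle converters with $\alpha_k=1$. Every converter is connected to its bus by its own line of unit susceptance.

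Put $\vartheta=\pi/(3m)$ and prescribe the bus voltages $u_l=e^{jl\vartheta}$. The idle converters carry no current, and their voltages are $\hat u=(e^{j\vartheta},e^{j\pi/3})$. Each feeder converter at bus $l$ must inject $\kappa_lu_l$, where
\[
\kappa_l=4(1-e^{-j\vartheta})+(1-e^{j\vartheta}),
\]
with the last bracket omitted for $l=m$. Its voltage is $(1+\kappa_l)u_l$. We give it the consistent setpoints $\sigma_k+j\rho_k=\kappa_l/(1+\kappa_l)$ and $v_k^\star=|1+\kappa_l|$. This defines $v_{\rm s}$. Note that $|\kappa_l|\le5\vartheta$. Until the end of the proof, feeder converters have $\alpha_k=0$.

\emph{Step 2: The gSCR.} For real injections $i=(i_F,i_I)$ at the feeder and idle converters, $i\T A^{-1}i$ is the sum over all lines of squared flow divided by susceptance. The unit and collector lines contribute at most $\|i_F\|^2+\|i_I\|^2/\min_ah_a$.

The feeder flows caused by $i_F$ satisfy $f_l=I_l+f_{l+1}$, where $I_l$ is the injection at bus $l$. In the norm $\|f\|_*^2=\sum f_l^2/n_l$, this gives $\|f\|_*\le\|i_F\|+\|f\|_*/2$. Hence $\sum f_l^2/(4n_l)\le\|i_F\|^2$. The feeder flows caused by $i_I$ are at most $\sqrt{2n}\|i_I\|$ in modulus, and $\sum1/(4n_l)\le1/(3Ln)$. Using $(p+q)^2\le2p^2+2q^2$ and $1/h_a\ge4$, we obtain
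\[
1/\en\le1/\min_ah_a+4/(3L).
\]
So $\en>1-c\ge1/5$ for large $L$ and every $n$. Claims 1) and 2) follow when $m$ is large, and also $|\sigma_k|<\en$ for all $k$.

\emph{Step 3: Eliminating the feeder converters.} Give them $\eta_k=1$. With the idle voltages frozen, their dynamics are linear and exponentially stable, since $|\sigma_k|<\en$. In steady state, each injects $\kappa_l$ times its bus voltage. The feeder then has the nodal matrix $LnB$, where $B=B_0-\diag(4^{m-l}\kappa_l)$ and, with $x_0=0$,
\[
x^{\mathsf H}B_0x=4\textstyle\sum_l4^{m-l}|x_l-x_{l-1}|^2\ge\sum_l4^{m-l}|x_l|^2 .
\]
The inequality holds because the shift has norm at most $1/2$ in this weighted norm. So $B$ is invertible for $5\vartheta<1$.

Let $Z$ be the $2\times2$ submatrix of $B^{-1}$ on the indices $1,m$. The nominal voltages satisfy $Bu=(4^m,0,\dots,0)\T$, and $B$ is symmetric. Therefore
\begin{equation}\label{eq:Z}
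Z_{12}=Z_{21}=4^{-m}e^{j\pi/3}.
\end{equation}

Let $\langle v\rangle,\langle i\rangle\in\mathbb C^2$ be the mean voltages and currents of the two idle groups. Then $\langle v\rangle-\hat u=(\diag(1/h_a)+Z/L)\langle i\rangle$, and the collector voltages are $\langle v\rangle-\langle i\rangle$. The $k$th converter of group $a$ thus obeys
\begin{equation}\label{eq:red}
\dot v_{a,k}=\eta_k\bigl(\hat u_a+[G(\langle v\rangle-\hat u)]_a-|v_{a,k}|^2v_{a,k}\bigr),
\end{equation}
where $G=I-(\diag(1/h_a)+\epsilon Z)^{-1}$ and $\epsilon=1/L$. The gain $\eta_k$ is common to both groups. The matrix $G$ does not depend on $n$.

\emph{Step 4: The second equilibrium.} Regard $(\epsilon,r_2)$ as free parameters and identify $\mathbb C^2$ with $\mathbb R^4$. At $\epsilon=0$, \eqref{eq:red} has the equilibrium $v_{a,k}=z_a=-r_a\hat u_a$. Let $D\succ0$ be the derivative of $z\mapsto(|z_a|^2z_a)_{a=1,2}$ at the equilibrium.

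At $\epsilon=0$, the matrix $D^{-1}G$ is symmetric. Its eigenvalue is $\lambda(r_a)$ along $j\hat u_a$ and $\lambda(r_a)/3$ along $\hat u_a$, where
\[
\lambda(r)=1+(1-r)/r^2\in(1,3),\qquad\lambda'(r)<0 .
\]
So $D-G$ is invertible. By the implicit function theorem, $z$ and $D^{-1}G$ are analytic near $(\epsilon,r_2)=(0,r)$.

Along $r_2=r+\xi\epsilon$, the semisimple double eigenvalue $\lambda(r)$ splits as $\lambda(r)+\epsilon\nu_{1,2}+o(\epsilon)$. Here $\nu_{1,2}$ are the eigenvalues of the derivative of $D^{-1}G$ compressed to the eigenspace \cite[Thm.~II.5.4]{kato}. Use the basis $(j\hat u_1,0)$, $(0,j\hat u_2)$.

The parameter $\xi$ contributes $\diag(0,\xi\lambda'(r))$ to this $2\times2$ matrix, so we can choose it to make the diagonal entries equal. Since $D$ is block diagonal, the off-diagonal entries are $(h(r)/r)^2\Re\{\overline{\hat u_a}Z_{ab}\hat u_b\}$. By \eqref{eq:Z}, they are positive multiples of
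\[
\cos(2\pi/3-\vartheta)<0\quad\text{and}\quad\cos\vartheta>0 .
\]
Hence $\nu_{1,2}$ are not real. For large $L$, the matrix $D^{-1}G$ has two nonreal eigenvalues and two eigenvalues near $\lambda(r)/3<1$. Consequently,
\begin{equation}\label{eq:homotopy}
\det(I-\tau D^{-1}G)\ne0\quad\forall\tau\in[0,1].
\end{equation}

\emph{Step 5: The gains.} Without the factors $\eta_k$, the Jacobian of \eqref{eq:red} at $z$ has the blocks $G/n-\delta_{kl}D$, where $\delta_{kl}$ is the Kronecker symbol. Eliminate the first $k-1$ blocks. The $k$th pivot is
\[
-D+\tfrac1nG\bigl(I-\tfrac{k-1}nD^{-1}G\bigr)^{-1}.
\]
By \eqref{eq:homotopy} and compactness, all pivots are Hurwitz for large $n$.

We now apply the scaling idea of Fisher and Fuller \cite{fisher} in block form. If $J_{11}$ and $J_{22}-J_{21}J_{11}^{-1}J_{12}$ are Hurwitz, then so is
\[
\begin{bmatrix}J_{11}&J_{12}\\ \eta J_{21}&\eta J_{22}\end{bmatrix}
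\]
for all small $\eta>0$ \cite[Ch.~2]{kokotovic}. Scaling the rows of $[J_{11}\ J_{12}]$ does not change the Schur complement. Starting from the feeder block, induction gives gains $1\gg\eta_1\gg\dots\gg\eta_n>0$ for which the full Jacobian is Hurwitz.

Finally, give the feeder converters a small $\alpha_k>0$. The point $v_{\rm s}$ remains an equilibrium because $|v_{{\rm s},k}|=v_k^\star$. The strict inequalities \eqref{eq:cond} and the exponentially stable equilibrium both persist.
\end{proof}

\begin{remark}
The feeder accumulates $60^\circ$ through many small steps, which is enough to couple the two groups' angle modes with opposite signs. With equal gains, $z$ is unstable for \eqref{eq:red}, since $G-D$ has eigenvalues near $1-r>0$. Replacing each group by one equivalent converter therefore misses this attractor.
\end{remark}

\section{Validation}

We illustrate the results in exact arithmetic; no simulation is used. Take nine identical idle converters, five at $-0.6$ and one at each of $\pm0.1\pm0.9j$. Then $g=0.18$ and $\theta=5/16$, and \eqref{eq:three} reads
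\[
0.23625<0.24,\quad 0.45625<0.50625,\quad 0.45625<0.72 .
\]
For large $\Lambda$, the network \eqref{eq:A} makes this state stable alongside $\one$. Its ratio $\alpha/\en=50/9\approx5.56$ is within $5\%$ of the limit $1/t^2=(7+\sqrt{13})/2\approx5.30$. By Proposition~\ref{prop:tree}, a single idle converter on one inductive line is almost globally stable at every short-circuit ratio. The small-signal equivalence between a plant and one converter at the same gSCR \cite{dong} thus has no almost global counterpart.

Table~\ref{tab} collects the bounds for identical idle converters. For $\alpha=10$, a $5\%$ voltage droop, the condition of \cite{he} requires a gSCR above $5$. The worst-case requirement is $2.5$ under any positive mismatch tolerance, and about $1.89$ under exact matching.

\begin{table}[h]
\caption{Upper bounds on $\alpha/\en$ ensuring almost global stability of identical idle converters (no shunts, $v_{\rm g}=1$, any $N$)}
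\label{tab}
\centering
\begin{tabular}{lcl}
\hline
Network class & Bound & Status\\
\hline
All & $2$ & sufficient \cite{he}\\
$\|\Im A\|\le\gamma\,\en$, any $\gamma>0$ & $4$ & optimal (Prop.~\ref{prop:base}, Thm.~\ref{thm:mismatch})\\
Matched & $(7+\sqrt{13})/2$ & optimal (Thm.~\ref{thm:matched})\\
Radial, inductive & $\infty$ & Prop.~\ref{prop:tree}\\
\hline
\end{tabular}
\end{table}

\section{Conclusion}

Within the static-network model, the coefficient $1/2$ of \cite{he} can be raised to exactly $(11+\sqrt{13})/18$ for almost global stability of unloaded plants on matched networks. Under any positive tolerance on mismatch or loading, the size-independent limit is $3/4$, the value given by passivity. Further improvement must use more information, such as plant size, topology, or the spread of the gains. We have not determined the optimal coefficient for unloaded meshed networks of uncoupled lines, for which $c_\star$ is sufficient, or for loaded radial plants with identical gains.

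\end{document}
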